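\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\esw}{\overline{W}}

\begin{document}

\title{Ask Until Someone Shares: A Short Proof of Diminishing Returns in the Demand Model of P2P File Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the demand model of Salek, Shayandeh and Kempe, peers are paid to share a file, their values for money are independent and uniform on $[0,1]$, and demand is split proportionally among those who share. Their main theorem concerns any monotone submodular welfare function and payments that cover each peer's worst-case cost. It says that expected welfare is monotone in the payments and has diminishing returns.

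We give a short, self-contained proof. The original argument infers the existence of an equivalent random graph from the signs of derivatives of all orders. We construct such a graph directly: each peer picks a random client, the client draws random peers until it draws that peer, and the peers drawn earlier become its in-neighbors. The theorem can then be read off from one first derivative.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A Peer-to-Peer (P2P) system works only if enough of its members make files available. Uploading is costly, so the operator may offer payments. A payment also affects peers other than its recipient: each new sharer takes load off the others, which can persuade further peers to share.

Salek, Shayandeh and Kempe~\cite{SSK} introduced the \emph{demand model} to study these cascades. They proved that if welfare is a monotone submodular function of the set of sharers, and payments cover worst-case costs, then expected welfare is monotone and has diminishing returns in the payments. The heart of their proof is that the cascade behaves like reachability in a random graph. To establish this, they first characterize the activation functions that arise from random graphs, by inverting a matrix with $2^n-1$ rows. They then check the resulting sign conditions by extending the cost function to real arguments, computing its mixed derivatives of every order, and integrating them.

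Our contribution is a proof that needs neither step. Imagine a client who asks random peers for the file, choosing each with probability proportional to the quality of the connection, until one of them has it. This client's demand is split exactly as the model prescribes. Moreover, a sharing peer $u$ is spared the request precisely when \emph{at least one} of the peers who would be asked before $u$ is sharing. A condition of the form ``at least one of these nodes is active'' is what incoming edges express, so those peers can serve as the in-neighbors of $u$.

After recalling the model (in Section~\ref{sec:preliminaries}), we turn this observation into a complete proof (in Section~\ref{sec:analysis}). It covers arbitrary non-negative demands, costs and connection qualities, and all monotone submodular welfare functions. It invokes no result about diffusion processes. The general characterization from~\cite{SSK} is not used; for completeness, the appendix records its known short proof.

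\subsection{Related Work}

Earlier routes to the theorem are of two kinds.

\emph{Arguments by inversion} recover the distribution of in-neighborhoods from the activation function. The closest work is~\cite{SSK} itself, from which we keep the plan of passing to a random graph with independent random seeds. Its matrix computation amounts to M\"obius inversion; see Chakrabarty and Huang~\cite{CH} and Chen~\cite{Chen}. This shortens the characterization, but the sign conditions of all orders must still be verified for the demand model. In our proof the distribution comes from a sampling procedure, so there is nothing to invert and no sign to verify.

\emph{Local-to-global theorems} apply to all monotone submodular activation functions. Mossel and Roch~\cite{MR} prove that expected welfare is then submodular in the seed set, by coupling four processes over three phases and reflecting the thresholds in the last one. As noted in~\cite{SSK}, this also leads to diminishing returns. Chen~\cite{Chen} recently proved a higher-order analogue for activation probabilities, using signed measures and a decision tree. These results cover many more processes than ours. By using the proportional form of the cost, we avoid their machinery.

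Our ingredients are classical. Independent random in-neighborhoods are the \emph{triggering sets} of Kempe, Kleinberg and Tardos~\cite{KKT}, who also derived submodularity from reachability. Lemma~\ref{lem:rules} is a form of their equivalence argument; see also~\cite{CTZ} and~\cite[Lemma~2]{Chen}. Proportional splitting is Luce's choice rule~\cite{Luce}, whose representation by a random ranking goes back to Block and Marschak~\cite{BM}. Legault and Frejinger~\cite{LF} sample customers' preferences in a similar spirit for facility location. Our last step uses the familiar gradient of the multilinear extension, as in~\cite{Vondrak,SSK}. What we add is the observation that Luce's ranking, cut off at $u$, is a triggering set for the demand model.

\section{Models and Preliminaries}\label{sec:preliminaries}

\subsection{The Demand Model}

Let $V$ be a set of $n$ peers. Each peer $v$ has a \emph{demand} $d_v\ge0$, which it splits among the sharing peers $u$ in proportion to weights $p_{v,u}\ge0$. The \emph{clients} of $u$ form the set $N_u=\{v: p_{v,u}>0\}$; no other peer sends demand to $u$. Serving a unit of demand costs $u$ an amount $c_u\ge0$. Hence the cost to $u$ of sharing alongside a set $A$ is
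\[
L_u(A)\;=\;c_u\sum_{v\in N_u} d_v\,\frac{p_{v,u}}{\sum_{w\in A\cup\{u\}}p_{v,w}}.
\]
This is non-increasing in $A$. Its largest value is the \emph{worst-case cost}
\[
K_u\;=\;L_u(\emptyset)\;=\;c_u\sum_{v\in N_u}d_v.
\]

\subsection{Payments, Sharing Process, and Social Welfare}

Peer $u$ is offered a payment $\pi_u>0$ for sharing. It values the offer at $\lambda_u\pi_u$, where the $\lambda_u$ are independent and uniform on $[0,1]$. We call the payments \emph{admissible} if $\pi_u\ge K_u$ for all $u$. This follows from the standing assumption of~\cite{SSK} that $\pi_u\ge C_u:=c_u\sum_{v\in V}d_v$.\footnote{Requiring $\pi_u>0$ loses nothing: a peer with $K_u=0$ shares whatever it is paid. For positive payments, ties have probability zero.}

The \emph{sharing process} starts from a \emph{seed set} $S_0=S$ of peers who share unconditionally, and continues with
\[
S_{t+1}\;=\;S\cup\{u:\lambda_u\pi_u\ge L_u(S_t)\}.
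\]
The sets $S_t$ increase, so they stabilize by round $n$. We write $\phi(S)=S_n$. The demand model proper has no seeds. For a \emph{social welfare function} $W:2^V\to\mathbb{R}$, its expected welfare is
\[
\esw(\pi)\;=\;\E[W(\phi(\emptyset))].
\]

\section{Theoretical Analysis of the Model}\label{sec:analysis}

The function $W$ is \emph{monotone} if $W(A)\le W(B)$ for $A\subseteq B$, and \emph{submodular} if $W(A)+W(B)\ge W(A\cup B)+W(A\cap B)$ for all $A,B$. If it is both, then for $A\subseteq B$ and any $X$,
\begin{equation}\label{eq:submodular}
W(A\cup X)-W(A)\;\ge\;W(A\cup X)-W((A\cup X)\cap B)\;\ge\;W(B\cup X)-W(B)\;\ge\;0.
\end{equation}

Our goal is the following theorem.

\begin{theorem}[Salek, Shayandeh and Kempe~\cite{SSK}]\label{thm:main}
Let $W$ be monotone and submodular. On the set of admissible payments, $\esw$ is monotone and has \emph{diminishing returns}: for all $i,j\in V$, including $i=j$,
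\[
\frac{\partial\esw}{\partial\pi_i}\;\ge\;0
\qquad\text{and}\qquad
\frac{\partial^2\esw}{\partial\pi_i\,\partial\pi_j}\;\le\;0.
\]
\end{theorem}

In Section~\ref{sec:rules}, we note that the peers' decision rules can be exchanged for other independent monotone rules with the same rejection probabilities. In Section~\ref{sec:coverage}, we exchange them for reachability in a random graph. In Section~\ref{sec:returns}, we differentiate.

\subsection{Equivalence of Activation Rules}\label{sec:rules}

A \emph{monotone rule} for $u$ is a random labeling of the subsets of $V$ as accepted or rejected, in which every superset of an accepted set is accepted. Given a rule for each peer, drawn once at the start, let $S_0=S$ and $S_{t+1}=S\cup\{u: u\text{ accepts }S_t\}$. These sets again increase and stabilize by round $n$. In the sharing process, $u$ accepts $A$ when $\lambda_u\pi_u\ge L_u(A)$.

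\begin{lemma}\label{lem:rules}
If the peers use independent monotone rules, then the distribution of $(S_0,\dots,S_n)$ depends only on $S$ and the numbers $r_u(A)=\Pr[u\text{ rejects }A]$.
\end{lemma}

\begin{proof}
Fix a chain $S=A_0\subseteq\dots\subseteq A_n$, and let $\tau_u$ count the indices $t\in\{0,\dots,n-1\}$ for which $u$ rejects $A_t$. By monotonicity, for $t<n$, peer $u$ rejects $A_t$ exactly when $\tau_u>t$. The $\tau_u$ are independent, and their distributions are determined by $\Pr[\tau_u>t]=r_u(A_t)$. The process follows the chain if and only if $A_{t+1}=S\cup\{u:\tau_u\le t\}$ for all $t<n$, and this event depends only on the $\tau_u$.
\end{proof}

\subsection{Coverage Property of the Sharing Process}\label{sec:coverage}

\begin{definition}[Request Graph]\label{def:graph}
Independently of each other and of $\lambda$, the peers $u$ generate sets $T_u$. If $K_u=0$, then $T_u=\emptyset$. Otherwise:
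\begin{enumerate}
\item Pick a client $v\in N_u$ with probability $c_ud_v/K_u$.
\item Draw peers independently, each $w$ with probability proportional to $p_{v,w}$, until $u$ is drawn. (This happens almost surely, since $p_{v,u}>0$.) Let $T_u$ be the set of peers drawn before $u$.
\end{enumerate}
The \emph{request graph} $G$ has an edge $w\to u$ for each $w\in T_u$. We write $R(A)$ for the set of nodes reachable from $A$ in $G$, including $A$ itself.
\end{definition}

The graph does not depend on the payments. They enter only through the set
\[
Z\;=\;\{u:\lambda_u\pi_u\ge K_u\}
\]
of peers who are willing to share alone. For admissible payments, each $u$ lies outside $Z$ with probability $K_u/\pi_u$, independently of the other peers and of $G$.

\begin{theorem}\label{thm:graph}
For admissible payments and any seed set $S$, the sets $\phi(S)$ and $R(S\cup Z)$ have the same distribution.
\end{theorem}

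\begin{proof}
The set $T_u$ misses $A$ exactly when the first draw that lands in $A\cup\{u\}$ is $u$. Given the client $v$, this has probability $p_{v,u}/\sum_{w\in A\cup\{u\}}p_{v,w}$. Averaging over $v$ gives
\begin{equation}\label{eq:key}
K_u\cdot\Pr[T_u\cap A=\emptyset]\;=\;L_u(A).
\end{equation}
(If $K_u=0$, both sides vanish.)

Now let $u$ accept $A$ when $u\in Z$ or $T_u\cap A\ne\emptyset$. These rules are independent and monotone. Their process adds $Z$ to $S$ and follows the edges of $G$, so it ends in $R(S\cup Z)$. By~\eqref{eq:key}, the probability that $u$ rejects $A$ is
\[
\frac{K_u}{\pi_u}\cdot\Pr[T_u\cap A=\emptyset]\;=\;\frac{L_u(A)}{\pi_u}\;=\;\Pr[\lambda_u\pi_u<L_u(A)],
\]
just as in the sharing process. Lemma~\ref{lem:rules} finishes the proof.
\end{proof}

\subsection{Diminishing Returns of Expected Social Welfare}\label{sec:returns}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
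By Theorem~\ref{thm:graph}, $\esw(\pi)=\E[W(R(Z))]$. This is a polynomial in the numbers $1/\pi_u$, and hence smooth. Fix $i$, and let
\[
\Delta_i(A)\;=\;W(R(A\cup\{i\}))-W(R(A))\;=\;W(R(A)\cup R(\{i\}))-W(R(A)).
\]
For each fixed $G$, the set $R(A)$ grows with $A$, so~\eqref{eq:submodular} shows that $\Delta_i(A)$ is non-negative and non-increasing in $A$. The event $i\in Z$ is independent of the pair $(G,Z\setminus\{i\})$, and therefore
\[
\esw(\pi)\;=\;\E[W(R(Z\setminus\{i\}))]+\Bigl(1-\frac{K_i}{\pi_i}\Bigr)\,\E[\Delta_i(Z\setminus\{i\})].
\]
Neither expectation involves $\pi_i$. Thus
\[
\frac{\partial\esw}{\partial\pi_i}\;=\;\frac{K_i}{\pi_i^2}\cdot\E[\Delta_i(Z\setminus\{i\})].
\]
With $G$ and $\lambda$ fixed, raising a payment can only enlarge $Z$. So both factors are non-negative and non-increasing in every $\pi_j$, and the same holds for their product.
\end{proof}

The seed set results of~\cite{SSK} follow as well. In their terminology, $\phi$ is a \emph{coverage process} if there is one random graph such that, for every $S$, the set reachable from $S$ is distributed as $\phi(S)$.

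\begin{corollary}\label{cor:seed}
For admissible payments and monotone submodular $W$, the function $S\mapsto\E[W(\phi(S))]$ is monotone and submodular. If $\pi_u=K_u>0$ for all $u$, then $\phi$ is a coverage process.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:graph}, adding $i$ to $S$ increases the expectation by $\E[\Delta_i(S\cup Z)]$, which is non-negative and non-increasing in $S$. If $\pi_u=K_u>0$ for all $u$, then $Z$ is almost surely empty.
\end{proof}

\begin{remark}
The coverage property is stated in~\cite{SSK} for $\pi_u=C_u$. This agrees with Corollary~\ref{cor:seed} when all weights are positive. Zero weights produce terms $0/0$ in their cost formula, which we have read as $0$. Under this reading, a peer with $K_u<C_u=\pi_u$ may share without any seed, so the set $Z$ in Theorem~\ref{thm:graph} cannot be dropped.

If $0/0$ is instead read as $1$, then $K_u=C_u$, and the same proofs apply. In Definition~\ref{def:graph}, let $v$ range over all of $V$, and put $T_u=\{w:p_{v,w}>0\}$ whenever $p_{v,u}=0$. Identity~\eqref{eq:key} then holds as before.
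\end{remark}

\section{Conclusions}\label{sec:conclusions}

Diminishing returns in the demand model come from identity~\eqref{eq:key}: the cost of a peer is proportional to the probability that nobody ranked ahead of it shares. The proof uses nothing else about proportional splitting. It therefore applies whenever each client downloads from the first sharing peer on a random list whose distribution is fixed in advance. A natural question is whether other load-balancing rules, such as those in which clients react to congestion, admit an equally direct description.

\appendix

\section{Characterization of Coverage Functions}

We record the characterization that our proof bypasses. It is the finite case of a theorem of Choquet~\cite{Choquet}, and the argument below is not new; see~\cite{CH} and~\cite[Lemma~1]{Chen}. The \emph{discrete derivative} of a set function $f$ with respect to $B$ is $f_B(A)=\sum_{D\subseteq B}(-1)^{|B\setminus D|}f(A\cup D)$.

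\begin{proposition}
Let $f:2^V\to[0,1]$. There is a random set $T$ with $f(A)=\Pr[T\cap A\ne\emptyset]$ for all $A$ if and only if $f(\emptyset)=0$ and $(-1)^{|B|+1}f_B(V\setminus B)\ge0$ for all $B\ne\emptyset$.
\end{proposition}

\begin{proof}
We seek a probability distribution $q$ with $\sum_{B\subseteq U}q(B)=1-f(V\setminus U)$ for all $U$. By inclusion--exclusion, the only real solution of these equations is
\[
q(B)\;=\;\sum_{D\subseteq B}(-1)^{|D|}\bigl(1-f((V\setminus B)\cup D)\bigr).
\]
This equals $1-f(V)\ge0$ for $B=\emptyset$, and $(-1)^{|B|+1}f_B(V\setminus B)$ otherwise. Taking $U=V$ shows that the values sum to $1-f(\emptyset)$.
\end{proof}

Suppose that each node $u$ accepts $A$ when $f^u(A)\ge\theta_u$, with independent uniform thresholds $\theta_u\in[0,1]$. If every $f^u$ satisfies these conditions, then Lemma~\ref{lem:rules} shows that the process is a coverage process.

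The conditions are necessary in the node-by-node sense of the proposition, which is the sense used in the proof in~\cite{SSK}. Agreement of the final sets alone does not force them. For example, let $a$ and $b$ activate each other, and let $u$ require both. The final sets are those reachable in the graph $a\leftrightarrow b\to u$, yet $f^u_{\{a,b\}}(\{u\})=1$ has the wrong sign.

\end{document}
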